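# The Minimax Risk of Learned Parameter-Sharing on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to discover equivariance is to select a parameter-sharing scheme from data and refit the tied parameters on the same data. We determine how well any selection rule can do in the Gaussian shared-means model of Yeh et al. (2022). There are $K$ positions, each with a parameter in $\mathbb R^d$, and at most $k$ distinct parameters. In units where no sharing has risk $d$, the minimax risk in the limit $K\to\infty$ is
$$(1+o(1))\min\{d,\ 2\log_2k\}\qquad\text{as }k\to\infty,\text{ uniformly in }d.$$
The worst-case benefit of sharing therefore vanishes at $k=2^{d/2}$. Beyond this threshold we find the exact exponential rate at which it vanishes as $d\to\infty$ with $k^{2/d}$ convergent. For scalar parameters the benefit is $\exp(-\Theta(k^2))$, whereas unrestricted estimators gain at least $k^{-2}$. All lower bounds on the risk hold for every finite $K\ge k$.

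## 1 INTRODUCTION

Tying parameters makes a model equivariant and lowers its variance. When the right ties are unknown, Yeh et al. (2022) propose to choose them on a validation set and then retrain on all the data. They analyze this procedure on $n$ Gaussian samples in $\mathbb R^K$ with variance $\sigma^2$, and bound the gap in mean squared error (MSE) to an oracle that knows the ties.

Their bound (their Claim 2) contains the term $40\sigma^2\ln(1/\alpha)/((1-r)n)$, where $r$ is the training fraction, and it requires $\alpha<e^{-K/10}$. It thus exceeds $4K\sigma^2/n$, which is four times the MSE without sharing. One might hope to do much better with another split, a penalty, cross-validation or a different rule altogether. We find the limit of all such improvements.

The obstacle is that refitting averages the same noise that guided the selection. Tying two positions then pays only if their posterior means differ by less than half as much as their observations, in the direction of the difference. The problem becomes geometric: how many atoms must a prior have for such pairs to be rare?

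**Contributions:**

1. We reduce the minimax risk over all selection rules, as $K\to\infty$, to a problem about one observation. The reduced problem is a lower bound for every $K\ge k$ (Claim 1).
2. We show that the limiting risk is at most $\min\{d,2\log_2k\}$, and that this is sharp as $k\to\infty$ (Claim 3).
3. If $d\to\infty$ and $k^{2/d}\to2ae^{1-1/a}$ with $a\ge1$, the limiting gain over no sharing is $\exp(-d(a-1)^2/a+o(d))$ (Claim 4).
4. For fixed $d$ that gain is $\exp(-\Theta(k^{2/d}))$. In the scalar model of Yeh et al., every rule has a worst-case MSE gap of at least $\big(K(1-21e^{-k^2/6})-k\big)\sigma^2/n$ at rank $k$ (Claim 5).

## 2 RELATED WORK

**Learning Equivariance.** Symmetries have been learned through augmentation (Benton et al., 2020), reparameterization (Zhou et al., 2021) and assignment matrices (Yeh et al., 2022); see also Soleymani et al. (2026). Feng and Simon (2019) and Bao et al. (2021) bound the cost of validation-based tuning from above. Our lower bounds apply to every way of choosing an assignment matrix.

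**Gaussian Mixtures.** Empirical Bayes estimators approach the Bayes risk when the means are clustered (Saha and Guntuboyina, 2020). Their gain is a Fisher information, which is at least $dk^{-2/d}$ by the inequality of Stam (1959). Barletta and Dytso (2026) improve the scalar bound by a logarithmic factor. These estimators do not refit a sharing scheme, and we show that refitting changes the answer.

Ma et al. (2024) show that $k$-component mixtures approximate a fixed wider Gaussian with error $e^{-\Theta(k)}$. Our scalar construction reaches $e^{-\Theta(k^2)}$ because it needs only monotonicity of a certain map, rather than closeness to a Gaussian.

**Information Design.** Our single-observation problem is a persuasion problem with an indefinite quadratic payoff. Its link to monotone sets is due to Rayo and Segal (2010), Kramkov and Xu (2019), and Kramkov and Sîrbu (2022). Claim 2 is a quantitative form of their principle. They fix the prior, whereas we optimize over priors with $k$ atoms. For Claim 4 we also borrow the truncation method of soft covering (Cuff, 2016) and the restricted Minkowski sums of Szarek and Voiculescu (1996).

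## 3 PRELIMINARIES

**Sharing Rules.** Let $\theta=A\psi\in(\mathbb R^d)^K$, where $A\in\{0,1\}^{K\times K}$ is row stochastic of rank $k\le K$ and $\psi$ is arbitrary. Equivalently, $\theta$ has at most $k$ distinct rows. We observe $n$ independent samples from $\mathcal N(\theta,\sigma^2I)$. Yeh et al. analyze $d=1$. Larger $d$ describes tying whole blocks of weights, as in their sum-of-numbers experiment.

Rescale so that $\sigma^2/n=1$. The sample mean is then $Y=\theta+Z$ with $Z$ standard Gaussian. A *sharing rule* chooses a partition of the positions, using the data and any extra randomness. It outputs $PY$, where $P$ averages over each cluster. The rule may know $k$ and $\sigma$ and may use any number of clusters. Define
$$\mathcal R_K(d,k)=\inf_{\text{rules}}\ \sup_\theta\ \frac1K\,\mathbb E\|PY-\theta\|^2 .$$
No sharing has risk $d$ and the oracle has risk $dk/K$. In the original units, the smallest worst-case MSE gap is therefore $(K\mathcal R_K-dk)\sigma^2/n$.

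The expectation includes the selection, so this is the MSE of the estimator actually returned. The proof of Yeh et al. instead inserts the selected scheme into the MSE formula for a fixed scheme, which leaves out the dependence between $P$ and $Z$.

**Priors.** Let $G=\sum_jw_j\delta_{x_j}$ be a law on $\mathbb R^d$ with at most $k$ atoms. When discussing $G$, we write $Y=\theta+Z$ for one observation with $\theta\sim G$. Let $\phi$ be the standard Gaussian density, and put
$$f=G*\phi,\qquad p_j(y)=\frac{w_j\phi(y-x_j)}{f(y)},\qquad\eta(y)=\mathbb E[\theta\mid Y=y].$$
The function $\Lambda(y)=\ln f(y)+|y|^2/2$ is convex, and
$$\nabla\Lambda=\eta,\qquad\nabla\eta=\operatorname{Cov}(\theta\mid Y=y),\qquad\nabla\ln p_j=x_j-\eta .$$
Write $f(B)=\int_Bf$. Since $\int\sqrt f\le\sum_j\sqrt{w_j}\int\sqrt\phi$,
$$f(\{f\le\varepsilon\})\le\sqrt{\varepsilon k}\,(8\pi)^{d/4}.\tag{1}$$

**Known Results.** Besides textbook inequalities, we use two facts.

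- **(F1)** Let $Y_s=\theta+s^{-1/2}Z$ and $M(s)=\mathbb E|\theta-\mathbb E[\theta\mid Y_s]|^2$. Then $\int_0^1M=2I(\theta;Y)$, with mutual information in nats (Guo et al., 2005). Also $M'(s)=-\mathbb E\|\operatorname{Cov}(\theta\mid Y_s)\|_F^2$ (Payaró and Palomar, 2009).
- **(F2)** There is an estimator $\hat\eta$ with $\mathbb E\sum_i|\hat\eta_i-\eta(Y_i)|^2\le C_d\,k(\ln K)^{C_d}$ for all large $K$ and all $\theta$ with at most $k$ distinct rows. Here $\eta$ is the posterior mean for the empirical law of the rows (Saha and Guntuboyina, 2020).

The Bayes risk of $G$ is $d$ minus the Fisher information of $f$. By Stam's inequality, that information is at least $de^{-2I(\theta;Y)/d}\ge dk^{-2/d}$. So by (F2), unrestricted estimators achieve, as $K\to\infty$, a worst-case risk of at most
$$d(1-k^{-2/d})\le2\ln k.\tag{2}$$

## 4 THE LIMITS OF LEARNED PARAMETER-SHARING

### 4.1 Reduction to One Observation

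A *pooling* for $G$ is a random vector $T$ that is conditionally independent of $\theta$ given $Y$ and satisfies $\mathbb E[Y\mid T]=T$. It plays the role of the mean of the cluster containing $Y$. Set
$$R(G)=\inf_T\mathbb E|T-\theta|^2,\qquad\mathcal R(d,k)=\sup_GR(G).$$
The *gains* over no sharing are $\Gamma(G)=d-R(G)$ and $\Gamma(d,k)=d-\mathcal R(d,k)$. They are nonnegative because $T=Y$ is a pooling.

> **Claim 1.** For every $K\ge k$ we have $\mathcal R_K(d,k)\ge\mathcal R(d,k)$. For fixed $d$ and $k$, $\mathcal R_K(d,k)\to\mathcal R(d,k)$ as $K\to\infty$.

*Proof sketch.* Under an i.i.d. prior, the output of a rule at a random position is a pooling. Conversely, one selects the partition whose cluster means best match $\hat\eta$. See Appendix A.

Any two-point prior has positive Bayes risk. Hence the worst-case MSE gap of every rule is linear in $K$ as soon as $k\ge2$.

For a pooling $T$, put $D=Y-T$. Then $T-\theta=Z-D$, $\mathbb E[Z\mid Y,T]=Y-\eta(Y)$ and $\mathbb E\langle D,Y\rangle=\mathbb E|D|^2$. Expanding the square gives
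$$d-\mathbb E|T-\theta|^2=\mathbb E|D|^2-2\,\mathbb E\langle D,\eta(Y)\rangle.\tag{3}$$
The gain thus measures the failure of $\eta(y)-y/2$ to be monotone.

> **Claim 2.** (a) Let $c>0$, and let $\tilde\eta$ be a Lipschitz map with $\langle y-y',\tilde\eta(y)-\tilde\eta(y')\rangle\ge\frac{1+c}2|y-y'|^2$ for all $y,y'$. Then $\Gamma(G)\le c^{-1}\mathbb E|\eta(Y)-\tilde\eta(Y)|^2$.
>
> (b) There is a Borel set $B$ with $f(B)\le2\Gamma(G)$ such that
> $$\langle y-y',\eta(y)-\eta(y')\rangle\ge\tfrac12|y-y'|^2-1\qquad\text{for all }y,y'\notin B.\tag{4}$$

*Proof.* (a) Since $\mathbb E[D\mid T]=0$,
$$\mathbb E\langle D,\tilde\eta(Y)\rangle=\mathbb E\langle D,\tilde\eta(Y)-\tilde\eta(T)\rangle\ge\tfrac{1+c}2\,\mathbb E|D|^2.$$
So (3) is at most $\mathbb E\big[2|D||\eta-\tilde\eta|-c|D|^2\big]\le c^{-1}\mathbb E|\eta-\tilde\eta|^2$.

(b) The pairs violating (4) form an open set that misses the diagonal. Write it as a countable union of products $O_i\times O_i'$ of disjoint balls. For $i=1,2,\dots$, remove subsets $C_i,C_i'$ of equal $f$-mass from the remaining parts of $O_i,O_i'$, so that one of these two parts is exhausted. Let $B$ be the union of the removed sets. Then (4) holds.

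If $Y$ lies in $C_i$ or $C_i'$, draw $Y'$ from $f$ conditioned on the other set. Otherwise let $Y'=Y$. The pair $(Y,Y')$ is exchangeable, so $T=(Y+Y')/2$ is a pooling. By (3), its gain is
$$\tfrac12\,\mathbb E\big[\tfrac12|Y-Y'|^2-\langle Y-Y',\eta(Y)-\eta(Y')\rangle\big]\ge f(B)/2.\qquad\square$$

### 4.2 The Minimax Risk

> **Claim 3.** Every finitely supported $G$ satisfies $R(G)\le2I(\theta;Y)/\ln2$. Consequently $\mathcal R(d,k)\le\min\{d,2\log_2k\}$. As $k\to\infty$, uniformly in $d$,
> $$\mathcal R(d,k)=(1+o(1))\min\{d,2\log_2k\}.$$

*Proof.* For $s\in(0,1)$, add independent Gaussian noise to $Y$ to obtain $Y_s$ with total noise variance $1/s$. Draw $\theta'$ from the posterior given $Y_s$, and use the pooling $T=\mathbb E[Y\mid\theta']$.

The pair $(\theta',Y_s)$ has the law of $(\theta,Y_s)$, so $\mathbb E[Y_s\mid\theta']=\theta'$. Also $\mathbb E[Z\mid\theta,Y_s,\theta']=s(Y_s-\theta)$. With $\bar\theta=\mathbb E[\theta\mid\theta']$, this gives
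$$T=\bar\theta+s(\theta'-\bar\theta).$$
Put $\beta(s)=\mathbb E|\theta'-\bar\theta|^2$. By orthogonality, $2M(s)=\mathbb E|\theta-\theta'|^2=\mathbb E|\theta-\bar\theta|^2+\beta(s)$. Hence
$$R(G)\le\mathbb E|T-\theta|^2=2M(s)-(1-s^2)\beta(s).$$

Let $\eta_s$ be the posterior mean given $Y_s$. Since $\bar\theta=\mathbb E[\eta_s(Y_s)\mid\theta']$, the quantity $\beta(s)$ is the average squared bias of $\eta_s$, and $M(s)-\beta(s)$ is its average variance. We have $\nabla\eta_s=s\operatorname{Cov}(\theta\mid Y_s)$, so the Gaussian Poincaré inequality and (F1) give
$$M(s)-\beta(s)\le s^{-1}\mathbb E\|\nabla\eta_s\|_F^2=-sM'(s).$$
Therefore, for every $s\in(0,1)$,
$$R(G)\le2M-(1-s^2)(sM)'.\tag{5}$$

The positive weight $w(s)=-\ln(1-s^2)/(2s^2)$ satisfies
$$\int_0^1w=\sum_{i\ge1}\frac1{2i(2i-1)}=\ln2,\qquad2w+s\big((1-s^2)w\big)'=1.$$
Multiply (5) by $w$ and integrate by parts. The boundary terms vanish, leaving
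$$R(G)\ln2\le\int_0^1M=2I(\theta;Y)\le2\ln k.$$

For the lower bound, note that $\mathcal R(d,k)$ is nondecreasing in $k$. It is also nondecreasing in $d$: pad the atoms with zeros, and observe that the leading coordinates of a pooling form a pooling.

Consider a sequence with $k\to\infty$. Along a subsequence, either $d$ is constant or $d\to\infty$. In the first case Claim 5 applies. In the second, fix $\kappa>2$ and put
$$d'=\min\{d,\lfloor2\ln k/\ln\kappa\rfloor\},\qquad k'=\lfloor\kappa^{d'/2}\rfloor\le k.$$
Claim 4 gives $\mathcal R(d,k)\ge\mathcal R(d',k')=d'-o(1)$. Let $\kappa\downarrow2$. The proofs of Claims 4 and 5 do not use the present claim. $\square$

The constant has a simple explanation. Under the prior $\mathcal N(0,I)$ we have $\eta(y)=y/2$, so by (3) every pooling has risk exactly $d$. Imitating this prior takes half a bit per coordinate. Comparing with (2), when $d\ge2\log_2k$ and $k\to\infty$, sharing rules lose a factor of at least $1/\ln2$ against unrestricted estimators.

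### 4.3 Beyond the Threshold

Above $k=2^{d/2}$ some gain remains. The next two claims measure it.

> **Claim 4.** Let $d\to\infty$ and $k^{2/d}\to\kappa\in[2,\infty)$. Let $a\ge1$ be the unique solution of $2ae^{1-1/a}=\kappa$. Then
> $$-\frac1d\ln\Gamma(d,k)\longrightarrow\mathcal E(a):=\frac{(a-1)^2}a.$$

*Proof sketch.* For a hard prior, sample atoms from $\mathcal N(0,aI)$ and reweight them to imitate a Gaussian of variance just above one. Claim 2(a) then charges only the observations where the imitation fails.

For the converse, use (4) twice. First expand a level set of $f$ by adding noise. Then contract a level set of one $p_j$ by taking convex combinations. Contraction increases $p_j$, and the constraint $p_j\le1$ forces $k$ to be large. See Appendix B.

> **Claim 5.** For each $d$ there is a constant $C_d$ such that, for all $k\ge1$,
> $$\exp(-C_dk^{2/d})\le\Gamma(d,k)\le21\,d\exp\big(-\lfloor k^{1/d}\rfloor^2/6\big).$$

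*Proof.* See Appendix C.

For example, take scalar weights with nine distinct values, as many as a $3\times3$ filter has. For every $K\ge9$, every sharing rule has an instance on which it saves less than $0.003\%$ of the no-sharing MSE. For large $K$, the oracle saves nearly $100\%$, and by (2) empirical Bayes saves at least $1.2\%$.

## 5 CONCLUSION

On Gaussian data with many positions, selecting and refitting a sharing scheme has minimax risk asymptotic to $\min\{d,2\log_2k\}$ as $k\to\infty$. Past half a bit per coordinate, the gain that can be guaranteed is exponentially small. No choice of split or penalty changes this. A stronger guarantee needs further assumptions, such as separated values or a restricted family of groups, or an estimator other than cluster means.

**Limitations.** The results concern the worst case, Gaussian noise and integral assignment matrices. The upper bounds on the risk take $K\to\infty$ first, and the rule attaining them is not claimed to be efficient. For fixed $d$ we determine the exponent only up to a constant factor.

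# Appendix

Appendices A, B and C prove Claims 1, 4 and 5, respectively.

## A Proof of Claim 1

**Lower bound.** Draw the rows of $\theta$ independently from $G$. Fix a rule, let $J$ be a uniform position, and put $T=(PY)_J$.

Given the data, the rule's randomness and $J$, the law of $\theta_J$ depends only on $Y_J$. Moreover, $\sum_i(Y_i-(PY)_i)\,\varphi((PY)_i)=0$ for every function $\varphi$, so $\mathbb E[Y_J\mid T]=T$. Thus $T$ is a pooling, and the average risk of the rule is at least $R(G)$.

**Upper bound.** Tile $\mathbb R^d$ by cubic cells of side $h\le1$. Let $P_0$ average over positions whose $Y_i$ lie in the same cell. The rule has two steps:

1. Find a partition $P$ minimizing $\|PY-\hat\eta\|$, with $\hat\eta$ from (F2).
2. Output the partition $P'=\Pi P\Pi^{-1}$, where $\Pi$ is a uniform permutation preserving each cluster of $P_0$.

Let $G$ be the empirical law of the rows of $\theta$, and let $\boldsymbol\eta=(\eta(Y_i))_i$. Write $\|v\|_*^2=\mathbb E\|v\|^2/K$. Here $o(1)$ denotes an error that vanishes uniformly in $\theta$ as $K\to\infty$ and then $h\to0$.

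*An averaging estimate.* Let $(S_i,V_i)$ be independent pairs of vectors, and let $(\theta,S,V)$ denote the values at a uniform position. Suppose that $\mathbb E|S-\theta|^2\le d+1$ and that $V$ has mean zero given the cell of $S$. Cluster the positions by the cell of $S_i$. Call a cluster *heavy* if its cell has probability $\mu\ge K^{-1/2}$ and it has at least $K\mu/2$ members.

In each cell the sum of the $V_i$ has mean zero, and the variances of these sums total at most $K\mathbb E|V|^2$. So the cluster means $\bar V_C$ satisfy
$$\mathbb E\sum_{C\text{ heavy}}|C|\,|\bar V_C|^2\le2\sqrt K\,\mathbb E|V|^2.\tag{6}$$
By Chebyshev's inequality, for every $r>0$ the expected fraction of positions outside heavy clusters is at most
$$(d+1)r^{-2}+k(2r/h+2)^dK^{-1/2}+2K^{-1/2}.$$
This fraction is therefore $o(1)$.

*Step 1: $\|P_0\theta-\boldsymbol\eta\|_*=o(1)$.* Let $\zeta=-\nabla f/f$, so that $\mathbb E[Z\mid Y]=\zeta(Y)=Y-\eta(Y)$. Let $\zeta_h(Y)$ be the conditional mean of $Z$ given the cell of $Y$. Apply the averaging estimate with $S=Y$ and $V=Z-\zeta_h(Y)$. This $V$ has a bounded fourth moment, so the clusters that are not heavy are negligible. We get $\|P_0Z-(\zeta_h(Y_i))_i\|_*=o(1)$.

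The functions $f$ and $\nabla f$ are bounded and Lipschitz uniformly in $G$. So for fixed $\varepsilon$, the oscillation of $\zeta$ on cells meeting $\{f\ge\varepsilon\}$ tends to zero uniformly as $h\to0$. The other cells have small mass by (1), and $\mathbb E|\zeta|^4\le\mathbb E|Z|^4$. Hence $\mathbb E|\zeta-\zeta_h|^2=o(1)$. Since $\|P_0Y-Y\|_*\le h\sqrt d$, the step follows.

*Step 2: a comparison partition.* Choose a pooling $T$ with risk at most $R(G)+h$. Draw $T_i$ independently from its conditional law given $Y_i$. Apply the averaging estimate with $S=T$ and $V=Y-T$. Keep the heavy clusters and split the rest into singletons. Call the result $P^*$.

On a heavy cluster, $|(P^*Y)_i-T_i|\le h\sqrt d+|\bar V_C|$. On a singleton, $(P^*Y)_i-\eta(Y_i)=\zeta(Y_i)$, and these terms are negligible by the fourth moment bound. By (6), (F2) and the choice of $P$,
$$\|PY-\boldsymbol\eta\|_*^2\le\|P^*Y-\boldsymbol\eta\|_*^2+o(1)\le\mathbb E|T-\eta(Y)|^2+o(1).$$

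*Step 3: the risk.* We have $\Pi^{-1}P_0Y=P_0Y$, and $\Pi^{-1}\theta$ has conditional mean $P_0\theta$ given the data. Therefore
$$\|P'P_0Y-\theta\|_*^2=\|PP_0Y-P_0\theta\|_*^2+\|P_0\theta-\theta\|_*^2.$$
Replace $P_0Y$ by $Y$ and $P_0\theta$ by $\boldsymbol\eta$, at cost $o(1)$. The risk is then at most
$$\mathbb E|T-\eta(Y)|^2+\mathbb E|\eta(Y)-\theta|^2+o(1)=\mathbb E|T-\theta|^2+o(1)\le\mathcal R(d,k)+o(1).\qquad\square$$

## B Proof of Claim 4

### B.1 A prior with small gain

We show $\Gamma(d,k)\le e^{-\mathcal E(a)d+o(d)}$. This is trivial for $a=1$, so assume $a>1$ and fix $\delta>0$. Let $\tau\in(1,a)$ be close to $1$ and let $\varepsilon>0$ be small.

**Reference model.** Let $\theta$ have the density $\varrho$ of $\mathcal N(0,\tau I)$, and let $f_0$ be the density of $Y=\theta+Z$. The posterior $\varrho(\cdot\mid y)$ is $\mathcal N(\lambda y,\lambda I)$, where $\lambda=\tau/(1+\tau)>1/2$. Let $q$ be the density of $\mathcal N(0,aI)$, and put $L(x,y)=\varrho(x\mid y)/q(x)$.

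Call $(x,y)$ *typical* if $L(x,y)\le ke^{-\varepsilon d}$ and $|x-\lambda y|\le d^{2/3}$. Let $\beta$ be the probability that $(\theta,Y)$ is atypical, and $\beta(y)$ the same probability given $Y=y$.

At $\tau=1$,
$$L(\theta,Y)=(2a)^{d/2}\exp\big(|\theta|^2/(2a)-|\theta-Z|^2/4\big).$$
Take $t=2(a-1)$. In each coordinate, the Gaussian integral for $\mathbb EL^t$ has precision matrix
$$\begin{pmatrix}1+t/2-t/a&-t/2\\-t/2&1+t/2\end{pmatrix},$$
which is positive definite with determinant $1$. Hence $\mathbb EL^t=(2a)^{td/2}$ and $k^{-t}\,\mathbb EL^t=e^{-\mathcal E(a)d+o(d)}$.

The one-coordinate integral is continuous in $\tau$. The second typicality condition fails with probability $e^{-\Omega(d^{4/3})}$. By Markov's inequality, we can fix $\tau$ and $\varepsilon$ so that for large $d$,
$$e^{\varepsilon d}\beta\le e^{-(\mathcal E(a)-\delta)d}.\tag{7}$$

**Construction.** Draw $X_1,\dots,X_k$ independently from $q$. Put $\tilde w_j=\varrho(X_j)/(kq(X_j))$ and $W=\sum_j\tilde w_j$. Let $G$ give $X_j$ weight $\tilde w_j/W$. With $F(y)=k^{-1}\sum_jL(X_j,y)$,
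$$f=f_0F/W,\qquad\eta(y)=\lambda y+\nabla\ln F(y).$$
We have $\mathbb EW=1$ and $\operatorname{Var}W\le a^{d/2}/k\to0$, because $\varrho/q\le a^{d/2}$.

Let $S$ be the set of $y$ such that $|\partial^\alpha(F-1)|\le d^{-2}$ on the unit ball around $y$, for all $|\alpha|\le2$. Put $\chi=(1-\operatorname{dist}(\cdot,S))_+$. Then $\chi\nabla\ln F$ is $o(1)$-Lipschitz on $\mathbb R^d$.

Apply Claim 2(a) with $\tilde\eta(y)=\lambda y+\chi\nabla\ln F$ and $c=\lambda-1/2$. By Jensen's inequality,
$$\Gamma(G)\le\frac1c\int_{S^c}|\eta(y)-\lambda y|^2f(y)\,dy\le\frac\Xi{cW},\qquad\Xi=\sum_j\tilde w_j\int_{S^c}|X_j-\lambda y|^2\phi(y-X_j)\,dy.$$
By symmetry,
$$\mathbb E\,\Xi=\mathbb E^*\big[|X_1-\lambda Y|^2\mathbf 1\{Y\notin S\}\big].\tag{8}$$
Under $\mathbb P^*$, the pair $(X_1,Y)$ follows the reference model, and $X_2,\dots,X_k$ are drawn independently from $q$.

**Bounding (8).** We discard three events.

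- The pair $(X_1,Y)$ is atypical. This has probability $\beta$.
- $\beta(Y)>e^{-\varepsilon d}$. This has probability at most $e^{\varepsilon d}\beta$.
- Some $(X_j,Y)$ with $j\ge2$ is atypical. Since $L$ is the density of the reference model relative to $q\otimes f_0$, this has probability at most $e^{\varepsilon d}\beta+ke^{-\Omega(d^{4/3})}$.

Now condition only on $Y=y$, where $\beta(y)\le e^{-\varepsilon d}$. For $|\alpha|\le2$ and $|h|\le1$, put
$$\xi_j(h)=k^{-1}\partial_h^\alpha L(X_j,y+h)\,\mathbf 1\{(X_j,y)\text{ typical}\}.$$
We use the identity
$$L(x,y+h)=L(x,y)\exp\big(\langle h,x-\lambda y\rangle-\lambda|h|^2/2\big).$$
It shows that $|\xi_j|$, $|\nabla\xi_j|$ and $\sum_{j\ge2}\mathbb E\xi_j^2$ are all at most $e^{-\varepsilon d+o(d)}$.

Each derivative of order at most two of the exponential factor has a bounded second moment under $\varrho(\cdot\mid y)$. Since $\int L(x,\cdot)q(x)\,dx=1$, Cauchy–Schwarz gives
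$$\sum_{j\ge2}\mathbb E\xi_j(h)=\mathbf 1\{\alpha=0\}+O(e^{-\varepsilon d/2}+1/k).$$
By Bernstein's inequality, this sum of the $\xi_j(h)$ deviates from its mean by more than $d^{-3}$ with probability at most $2\exp(-e^{\varepsilon d/2})$.

Take a union bound over $\alpha$ and over a net of the unit ball with mesh $1/(kd^3)$. The net has $e^{O(d^2)}$ points, and the sum is $k$-Lipschitz. So outside the discarded events, $y\in S$ except with doubly exponentially small probability.

Thus $\mathbb P^*(Y\notin S)\le3e^{\varepsilon d}\beta+e^{-\Omega(d^{4/3})}$. Splitting (8) at $|X_1-\lambda Y|=d^{2/3}$ and using (7) gives $\mathbb E\,\Xi\le e^{-(\mathcal E(a)-\delta)d+o(d)}$. Some realization has $W\ge1/2$ and $\Xi\le2\mathbb E\,\Xi$. Since $\delta$ was arbitrary, the bound follows.

### B.2 No prior has smaller gain

For $U\subset\mathbb R^d$ of volume $|U|$, put $N(U)=|U|^{2/d}/(2\pi e)$. A ball with $N=s$ has squared radius $(s+o(1))d$. The following is a version of the Szarek–Voiculescu inequality.

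**Lemma.** Let $X,X'$ be independent and uniform on $U,U'$. If $N(C)\le(1-d^{-1/4})(N(U)+N(U'))$, then $\mathbb P(X+X'\in C)\le3d^{-1/4}$.

*Proof.* By the Riesz rearrangement inequality, we may take all three sets to be centered balls. Let $r,r'$ be the radii of $U,U'$. We have $\mathbb E(r^2-|X|^2)=2r^2/(d+2)$, similarly for $X'$, and $\mathbb E\langle X,X'\rangle^2\le r^2r'^2/d$. Hence
$$\mathbb E\big|r^2+r'^2-|X+X'|^2\big|\le3(r^2+r'^2)/\sqrt d.$$
Apply Markov's inequality. $\square$

Now let $a>1$ and $\delta>0$ be arbitrary, and write $\mathcal E=\mathcal E(a)$. Suppose that along a subsequence there are priors with at most $k$ atoms and sets $B$ that satisfy (4) and
$$f(B)\le e^{-(\mathcal E+\delta)d}.$$
We show that this forces
$$\kappa\ge2ae^{1-1/a}.\tag{9}$$
The right side of (9) is strictly increasing in $a$. So (9), Claim 2(b) and the continuity of $\mathcal E$ give the remaining half of Claim 4.

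We pass to further subsequences freely. Every iteration below has a number of steps independent of $d$. Put
$$\omega(x)=x-1-\ln x,\qquad b=2a-1,\qquad\mathcal E_1=\tfrac12\omega(b),\qquad x_0=\frac{2(b-1)}{b+1}=2-\frac2a.$$
Then $\Delta:=2(\mathcal E-\mathcal E_1)=\ln b-x_0>0$.

**Step 1: expansion.** Say that $(\nu,\gamma)$ is *attained* if there are sets $U$ with
$$N(U)\to\nu,\qquad|U|\inf_Uf\ge e^{-\gamma d-o(d)}.$$
By (1), $f$ has mass at least $1/2$ on $\{e^{-Cd}\le f\le1\}$ for some constant $C$. One of its $O(d)$ dyadic layers shows that $(\nu_0,0)$ is attained for some $\nu_0\in(0,\infty)$.

Suppose $(\nu,\gamma)$ is attained with $\gamma\le\mathcal E$, and let $0<s\le\delta$. Put $z=\inf_Uf$. Let $X$ be uniform on $U$, and let $H$ be independent and uniform on the centered ball with $N=s$.

With probability at least $1/2$, $\langle\nabla\ln f(X),H\rangle\ge0$. On this event, convexity of $\Lambda$ gives
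$$f(X+tH)\ge ze^{-sd/2-o(d)}\qquad(0\le t\le1).$$
The part of $B$ where $f$ is this large has volume at most $|U|e^{-\delta d/2+o(d)}$. Each $X+tH$ has density at most $1/|U|$.

Let $m=\lceil\sqrt d\rceil$. With probability at least $1/3$, the event above holds and the points $X+iH/m$, $0\le i<m$, all avoid $B$. In that case convexity and (4) yield
$$\Lambda(X+H)-\Lambda(X)\ge\frac1m\sum_{i<m}\langle\eta(X+iH/m),H\rangle\ge\langle\eta(X),H\rangle+\frac{m-1}{4m}|H|^2-m.$$
Hence $f(X+H)\ge ze^{-sd/4-o(d)}$. By the Lemma, the set where $f$ satisfies this bound has $N\ge\nu+s-o(1)$. Passing to a subset, $(\nu+s,\gamma')$ is attained with
$$\gamma'-\gamma=\frac s4-\frac12\ln\frac{\nu+s}\nu=\frac12\Big[\omega\Big(\frac{\nu+s}2\Big)-\omega\Big(\frac\nu2\Big)\Big].$$

If $\nu_0<2b$, iterate from $\nu_0$ to $2b$. Throughout, $\gamma=\frac12[\omega(\nu/2)-\omega(\nu_0/2)]\le\mathcal E_1<\mathcal E$, since $\omega$ is convex and nonnegative. If $\nu_0\ge2b$, no step is needed. In either case we obtain sets $U$, with $z=\inf_Uf$, such that
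$$N(U)\to\nu\ge2b,\qquad z|U|\ge e^{-\mathcal E_1d-o(d)}.$$

**Step 2: choice of an atom.** The numbers $\alpha_j=|U|^{-1}\int_Up_j$ sum to $1$, and the numbers $\int_Bp_jf$ sum to $f(B)$. So some $j$ has both
$$\alpha_j\ge\frac1{3k},\qquad\int_Bp_jf\le3\alpha_jf(B).$$
Write $p=p_j$ and $g=pf=w_j\phi(\cdot-x_j)$.

At least half of $\int_Up$ comes from $\{p\ge1/(6k)\}$, which splits into $O(d)$ dyadic layers. So there are $V\subset U$ and $p_0\le1$ with $p\ge p_0$ on $V$ and
$$p_0|V|\ge e^{-o(d)}\alpha_j|U|\ge e^{-o(d)}|U|/k.\tag{10}$$
We may assume $N(V)\to v\in(0,\infty)$. On $V$ we have $g\ge p_0z$. Furthermore,
$$\int_Bg\le p_0z|V|\,e^{-(\Delta/2+\delta)d+o(d)}.\tag{11}$$

**Step 3: contraction.** By convexity of $\omega$, the numbers $u\in(0,v]$ with
$$\omega(u)-\omega(v)=\ln(v/u)-(v-u)\le\Delta\tag{12}$$
form an interval $[u_*,v]$. Here $u_*<v$, and equality holds at $u_*$.

Fix $\varepsilon\in(0,1/4)$. We show that for each $u$ in this interval there are sets $V_u$ with $N(V_u)\to u$ on which
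$$g\ge p_0z\,e^{(v-u)d/2-o(d)},\qquad p\ge p_0\,e^{(1-2\varepsilon)(v-u)d/4-o(d)}.\tag{13}$$
This holds for $u=v$. It suffices to pass from $u$ to $u'=u(1-2t(1-t))$ whenever $0<t\le\varepsilon$ and $u'\ge u_*$.

Let $X,X'$ be independent and uniform on $V_u$. Put $H=X'-X$, $Y_1=X+tH$ and $Y_2=X'-tH$. The Lemma, applied to $X'+(-X)$ and a ball, shows that $|H|^2\ge2ud-o(d)$ with probability $1-o(1)$. Since $\ln g$ is quadratic,
$$\ln g(Y_1)=(1-t)\ln g(X)+t\ln g(X')+\tfrac12t(1-t)|H|^2,$$
and symmetrically for $Y_2$. So with probability $1-o(1)$, both points satisfy the first bound in (13) for $u'$.

By (11) and (12), the part of $B$ where that bound holds has
$$N\le ve^{-\Delta-2\delta-(v-u')}+o(1)\le u'e^{-2\delta}+o(1).$$
Since $u'=((1-t)^2+t^2)u$, the Lemma shows that $Y_1,Y_2\notin B$ with probability $1-o(1)$. Concavity of $\ln p$ and (4) then give
$$\ln\frac{p(Y_1)p(Y_2)}{p(X)p(X')}\ge t\langle\eta(Y_2)-\eta(Y_1),H\rangle\ge\tfrac12t(1-2t)|H|^2-1\ge\tfrac12(1-2\varepsilon)(u-u')d-o(d).$$
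So at least one of $Y_1,Y_2$ satisfies both bounds in (13) for $u'$. By symmetry, $Y_1$ does so with probability at least $1/3$. By the Lemma, the set where both bounds hold has $N\ge u'-o(1)$. A subset of it serves as $V_{u'}$.

**Step 4: counting.** Put $x=v-u_*>0$. Equality in (12) means $v=x/(1-e^{-\Delta-x})$. Since $p\le1$, (13) gives $p_0\le e^{-(1-2\varepsilon)xd/4+o(d)}$. Insert this in (10), let $d\to\infty$, and then let $\varepsilon\to0$:
$$\kappa\ge\frac{2b}v\,e^{x/2}=2b\,e^{-\Delta/2}\,\frac{2\sinh((\Delta+x)/2)}x.$$

The function $x\mapsto2\sinh((\Delta+x)/2)$ is convex for $x\ge0$. Its tangent at $x_0$ passes through the origin, because $\Delta+x_0=\ln b$ and $\tanh(\frac12\ln b)=x_0/2$. The last fraction is therefore at least $\cosh(\frac12\ln b)$. Hence
$$\kappa\ge2b\,e^{-\Delta/2}\cosh(\tfrac12\ln b)=(b+1)e^{x_0/2}=2ae^{1-1/a},$$
which is (9). $\square$

## C Proof of Claim 5

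**Upper bound.** First let $d=1$. Let $G_\infty$ give the point $i\sqrt2$, $i\in\mathbb Z$, a weight proportional to $e^{-2i^2/3}$. Completing the square and applying Poisson summation,
$$(G_\infty*\phi)(y)\propto e^{-y^2/5}\vartheta(y),\qquad\vartheta(y)=1+2\sum_{l\ge1}e^{-3\pi^2l^2/5}\cos\big(3\sqrt2\,\pi ly/5\big).$$
Since $e^{-3\pi^2/5}<0.0027$, we have $\vartheta>0.99$, $|\vartheta'|<0.02$ and $|\vartheta''|<0.04$. So the posterior mean $\tilde\eta$ under $G_\infty$ satisfies
$$\tilde\eta'(y)=\operatorname{Var}(\theta\mid Y=y)=\tfrac35+(\ln\vartheta)''(y)\in[0.55,\,0.65].$$

Let $G$ be $G_\infty$ conditioned on the event $\mathcal A=\{|i|<k/2\}$. It has at most $k$ atoms. Let $\eta$ be its posterior mean.

Under $G_\infty$, put $\rho=\mathbb P(\mathcal A\mid Y)$. Then $\operatorname{Cov}(\theta,\mathbf 1_{\mathcal A}\mid Y)=\rho(\eta-\tilde\eta)$, so Cauchy–Schwarz gives $\rho(\eta-\tilde\eta)^2\le0.65(1-\rho)$. Taking expectations,
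$$\mathbb E_G(\eta-\tilde\eta)^2\le0.65\,\frac{\mathbb P(\mathcal A^c)}{\mathbb P(\mathcal A)}\le1.3\,e^{-k^2/6}\sum_{i\ge0}e^{-2i^2/3}\le2.1\,e^{-k^2/6}.$$
Claim 2(a) with $c=0.1$ gives $\Gamma(G)\le21e^{-k^2/6}$.

For general $d$, take the product of $d$ such priors, each with at most $\lfloor k^{1/d}\rfloor$ atoms, and apply $\tilde\eta$ coordinatewise.

**Lower bound.** Constants here depend only on $d$. Translate $G$ so that its heaviest atom is at the origin.

Suppose $\nabla\eta\succeq I/4$ on the closed centered ball $B_r$. Then each $\ln p_j$ is nonpositive and $\frac14$-strongly concave there. If $y_j$ maximizes $p_j$ on $B_r$, then $p_j(y)\le e^{-|y-y_j|^2/8}$ on $B_r$. Summing over $j$ and integrating gives $|B_r|\le k(8\pi)^{d/2}$.

So for $r=Ck^{1/d}$ with $C$ large, there are $y_0\in B_r$ and a unit vector $e$ with $e^\top\nabla\eta(y_0)e<1/4$.

On $B_{r+1}$ we have $f\ge\phi/k\ge\varepsilon:=\exp(-C'k^{2/d})$ for large $C'$. The derivatives of $f$ up to order three are bounded, so $\nabla\eta$ is $O(\varepsilon^{-3})$-Lipschitz there. After enlarging $C'$, we have $e^\top\nabla\eta\,e\le1/3$ on a cube of side $\varepsilon^4$ centered at $y_0$ with an edge parallel to $e$.

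Divide this cube into segments parallel to $e$. Inside the cube, let $T$ be the conditional mean of $Y$ given its segment. Outside, let $T=Y$. This is a pooling, and (3) gives
$$\Gamma(G)\ge\mathbb E|D|^2-2\,\mathbb E\langle D,\eta(Y)-\eta(T)\rangle\ge\tfrac13\,\mathbb E|D|^2\ge\frac{\varepsilon^{4d+9}}{36}.\qquad\square$$
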